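\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ent}{\mathbb H}
\newcommand{\ii}{\mathrm i}
\newcommand{\calF}{\mathcal F}
\newcommand{\calL}{\mathcal L}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\supp}{\operatorname{supp}}

\title{Minimal Apertures for Well-Conditioned Hankel Pencils\\ in Off-Grid Point-Scatterer Localization}
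\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace methods locate $s$ point scatterers from far-field data on a sumset aperture $A+B$. Their stability depends on the conditioning $\mu_1$ of two Vandermonde factors. For planar scatterers a distance $\Delta$ apart, the standard well-conditioned pencils use either a filled aperture of about $\Delta^{-2}$ points or about $s^2$ random points. We ask how small the aperture can be.

For one scene, fixed independently of the array, we construct a random weighted pencil with $s^{1+o(1)}$ off-grid receivers. With high probability it has bounded $\mu_1$ and lies in a disk of radius $O(1/\Delta)$. In dimension $d$, the construction locates the scatterers in polynomial time, under inverse-polynomial noise, from $O_\epsilon(ds^{1+\epsilon})$ measurements with cutoff $O_\epsilon(\log(sd)/\Delta)$. This answers a question of Huang and Kakade up to the factor $s^\epsilon$. For all scenes at once there is a quadratic barrier. If the aperture has at most half as many points as the field of view has resolution cells, the worst-case conditioning satisfies $\mu_1^*|A+B|\ge s(s-1)/4$. In the plane this is sharp up to logarithms for bounded $\mu_1^*$. At very fine resolution or in high dimension, namely when $d\log(1/(s\Delta))\ge\exp(C\sqrt{\log s\log\log s})$, we prove the much stronger bound $|A+B|\log(4s\mu_1^*)\ge s^{2-o(1)}$. Its proof rests on a covering theorem for sumsets of arbitrary doubling.
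\end{abstract}

\noindent\textbf{Keywords.} Point scatterers, off-grid localization, Hankel pencil, sparse arrays, Vandermonde conditioning, sumsets

\smallskip
\noindent\textbf{MSC codes.} 35R30, 15A12, 94A12, 11B30

\section{Introduction}

Locating a few scatterers from their far field is a basic task in radar, sonar and acoustic imaging. For planar point scatterers at one frequency, the data are samples of an exponential sum whose frequencies are the unknown positions. The matrix pencil method, ESPRIT and MUSIC recover these positions by linear algebra, without a grid or an initial guess \cite{HuaSarkar,Moitra,Liao}.

These methods need data on a sumset $A+B$, because the matrix $[F(a+b)]$ must be formed before it can be factored. General index sets were treated by Andersson and Carlsson \cite{AC}, and recently by Huang, Li and Liu \cite{HLL}. Li, Lu and You \cite{LLY} study pencils that fit a given, possibly disconnected, aperture, and fill in unobserved entries by Hankel completion \cite{ChenChi}. Their sample bound is proportional to $\mu_1c_{A,B}s$, where $\mu_1$ measures Vandermonde conditioning and $c_{A,B}=|A+B|/\min\{|A|,|B|\}$. They control $\mu_1$ through a filled rectangle in each factor, so resolution $\Delta$ requires about $\Delta^{-2}$ aperture points. This leaves open whether a thinner aperture can keep both factors small.

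Randomness removes the dependence on $\Delta$ at a quadratic price. Huang and Kakade \cite{HK} use about $(s\log s+d)^2$ random measurements in dimension $d$, with a cutoff frequency within logarithms of $1/\Delta$. They ask whether the count can be made linear in $s$ while the running time stays polynomial. Sparse Fourier algorithms reach nearly linear counts in bounded dimension \cite{PS,JLS}, but they do not produce a pencil, and their bounds grow at least exponentially with $d$. The obstacle for pencils is additive. Both $A$ and $B$ need at least $s$ points, and a small sumset forces arithmetic structure, which works against conditioning.

We show that the outcome of this conflict depends on whether the pencil must serve one scene or all of them. Scenes are $\Delta$-separated throughout.
\begin{enumerate}
\item[(i)] \emph{One scene, in the plane.} Any pencil can be thinned at random to $\mu^2s^{1+o(1)}$ receivers. For each fixed scene on which the original has $\mu_1\le\mu$, with high probability the new pencil has $\mu_1\le2\mu$ and stays within distance $1/\Delta$ of the original aperture (Theorem~\ref{thm:plane}).

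\item[(ii)] \emph{One scene, in any dimension.} There are random pencils with $O_\epsilon(s^{1+\epsilon})$ receivers and $\mu_1\le4$ with high probability, at the cutoff of \cite{HK} up to a factor depending on $\epsilon$. They give polynomial-time localization under inverse-polynomial noise (Theorem~\ref{thm:dim} and Corollary~\ref{cor:HK}).

\item[(iii)] \emph{All scenes.} If the aperture has at most half as many points as there are resolution cells, some scene has $\mu_1c_{A,B}\ge(s-1)/4$. In the plane, the smallest pencil that is well conditioned for all scenes therefore has $\min\{\Delta^{-2},s^2\}$ points, up to logarithms (Theorem~\ref{thm:barrier} and Corollary~\ref{cor:law}).

\item[(iv)] \emph{All scenes, with poor conditioning allowed.} If $d\log(1/(s\Delta))$ exceeds an explicit function of order $s^{o(1)}$, every pencil with $s^{2-\eta}$ points has a scene with $\mu_1\ge\exp(s^{\eta-o(1)})$ (Theorem~\ref{thm:precision}).
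\end{enumerate}

Several tools are borrowed. Counting independent tuples is a standard device for linear hashing over finite fields; see \cite{ADMPT} for that problem. The proof of (iii) combines Forster's scaling \cite{Forster}, the product trick behind error-correcting pairs \cite{Pellikaan}, and Maurey sampling as applied to sumsets in \cite{CLS}. The covering theorem behind (iv) follows the idea of passing to the fibers of a sum, used in \cite{Schoen,GGMT}. Its closest relative is Cohen's structure theorem for sets of moderate doubling in $\mathbb F_2^n$ \cite{Cohen}. Ours needs many more generators, but it holds in every abelian group.

\paragraph{Notation and organization}
We write $|\cdot|$ for modulus, Euclidean length and cardinality, and $\|\cdot\|$ for the spectral norm. The letters $c,C$ denote positive absolute constants, and $C_\epsilon$ depends only on $\epsilon$. Logarithms are natural. Shannon entropy is $\Ent$, and $\Sigma_k(\Lambda)$ is the set of sums of at most $k$ elements of $\Lambda\cup(-\Lambda)$.

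Section~\ref{sec:model} sets up the design problem, and Section~\ref{sec:alg} describes the arrays and the estimator. The results are stated in Section~\ref{sec:theory} and discussed in Section~\ref{sec:end}. All proofs are in the appendix.

\section{Data model and pencil apertures}\label{sec:model}

\subsection{Point-scatterer model}

After a change of units, the Born far field of planar point scatterers is the case $d=2$ of
\begin{equation}\label{eq:F}
F(q)=\sum_j c_je^{-\ii q\cdot t_j},\qquad t_j\in\calF=[-1,1]^d,\quad q\in\R^d;
\end{equation}
see \cite[Section~2]{LLY}. A point $q$ at which $F$ is measured is called a receiver.

Fix $s\ge16$ and $0<\Delta\le1$. A \emph{scene} is a nonempty set $T\subset\calF$ of at most $s$ points with mutual distances at least $\Delta$. The number of resolution cells, $N$, is the largest size of a $\Delta$-separated subset of $\calF$. We assume $N\ge s$. In the plane, $N$ is comparable to $\Delta^{-2}$.

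\subsection{Weighted pencils and the design problem}

For a probability measure $\alpha$ on $\R^d$ and a scene $T$, put
\[
\mat G_\alpha(T)=\Big[\int e^{\ii a\cdot(t-t')}\,d\alpha(a)\Big]_{t,t'\in T},
\qquad
\mu(\alpha,T)=\frac1{\lambda_{\min}(\mat G_\alpha(T))}\in[1,\infty].
\]

\begin{definition}
A \emph{pencil} is a pair $(\alpha,\beta)$ of probability measures with finite supports $A,B\subset\R^d$. Its \emph{aperture} is $S=A+B$. Its conditioning on a scene and its worst-case conditioning are
\[
\mu_1(T)=\max\{\mu(\alpha,T),\mu(\beta,T)\},\qquad \mu_1^*=\sup_T\mu_1(T).
\]
\end{definition}

For uniform weights on subsets of a grid, $\mu_1(T)$ is the parameter of \cite[Definition~4.2]{LLY}. Our lower bounds hold for all weights and receiver positions. Our constructions use off-grid receivers, and weights that record repeated rows.

The data on $S$ form the matrix
\begin{equation}\label{eq:H}
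\mat H=\big[\sqrt{\alpha_a\beta_b}\,F(a+b)\big]_{a\in A,\,b\in B}=\mat V_A\mat D\mat V_B^T .
\end{equation}
Here $\mat D=\operatorname{diag}(c_j)$ and $\mat V_A=[\sqrt{\alpha_a}\,e^{-\ii a\cdot t_j}]$, so that $\mat V_A^*\mat V_A=\mat G_\alpha(T)$, and likewise for $B$. For amplitudes of modulus one, the $|T|$th singular value of $\mat H$ lies between $1/\mu_1(T)$ and $\sqrt{s/\mu_1(T)}$. Thus $\mu_1$ decides at what noise level the rank of $\mat H$ still counts the scatterers. The design problem is to make $|S|$ small while keeping $\mu_1$ under control.

\section{Localization from thinned Hankel pencils}\label{sec:alg}

\subsection{Random progression pencils}

Algorithm~\ref{alg:thin} gives the two factors a common summand $P$, a random generalized arithmetic progression with about $s$ points. The set $P+P$ is not much larger than $P$. The progression sorts the scatterers into cells, and a few random offsets separate those that share a cell.

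\begin{algorithm}[ht]
\caption{Random thinning}\label{alg:thin}
\begin{algorithmic}[1]
\State \textbf{Input:} probability measures $\alpha_0,\beta_0$ on $\R^d$, integers $\ell\ge2$ and $m\ge1$, and $\rho>0$.
\State Set $L=2^\ell$, $r=\lceil\ell^{-1}\log_2s\rceil$ and $\sigma=4\ell/\rho$. Draw $g_1,\dots,g_r$ from $\mathcal N(0,\sigma^2\mat I)$.
\State Let $\nu$ be the law of $\sum_in_ig_i$ for $n$ uniform in $\{0,\dots,L-1\}^r$, and let $P=\supp\nu$.
\State Draw $x_1,\dots,x_m$ from $\alpha_0$ and $y_1,\dots,y_m$ from $\beta_0$. All draws are independent.
\State \textbf{Output:} $\alpha=\nu*\frac1m\sum_i\delta_{x_i}$ and $\beta=\nu*\frac1m\sum_i\delta_{y_i}$.
\end{algorithmic}
\end{algorithm}

A single progression, $r=1$, would lead to the maximum-load problem for one linear hash function, where known upper bounds are powers of $s$ \cite{Knudsen}. Many short progressions keep every cell nearly empty and cost only the factor $2^r$ in the sumset.

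\subsection{Parameter estimation}

Let $e_1,\dots,e_d$ be the coordinate vectors and $e_0=0$. We observe values $y(q)$ with $|y(q)-F(q)|\le\varepsilon$ on the $d+1$ translates $S+e_i$. Algorithm~\ref{alg:pencil} is the usual matrix pencil method with a random joint diagonalization, as in \cite{HK}. No entry has to be completed.

\begin{algorithm}[ht]
\caption{Matrix pencil localization}\label{alg:pencil}
\begin{algorithmic}[1]
\State Form $\widehat{\mat H}_i=[\sqrt{\alpha_a\beta_b}\,y(a+b+e_i)]$ for $0\le i\le d$.
\State Let $\mat U,\mat W$ hold the leading $s$ left and right singular vectors of $\widehat{\mat H}_0$.
\State Set $\mat M_i=(\mat U^*\widehat{\mat H}_i\mat W)(\mat U^*\widehat{\mat H}_0\mat W)^{-1}$ for $1\le i\le d$.
\State Draw a standard complex Gaussian $\xi\in\C^d$. Compute matching right and left eigenvectors $v_j,w_j$ of $\sum_i\xi_i\mat M_i$.
\State \textbf{Output:} $\widehat t_{j,i}=-\operatorname{Arg}\big(w_j^*\mat M_iv_j/w_j^*v_j\big)$.
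\end{algorithmic}
\end{algorithm}

\section{Aperture-size and localization theory}\label{sec:theory}

\subsection{Guarantees for a fixed scene}

In this subsection the random pencil is drawn without knowledge of the scene, and the scene does not depend on the draw.

\begin{theorem}[Planar thinning]\label{thm:plane}
Let $d=2$, let $(\alpha_0,\beta_0)$ be a pencil with aperture $S_0$, and let $\mu\ge1$. For parameters depending only on $s,\Delta,\mu$, Algorithm~\ref{alg:thin} returns a pencil with
\[
|A+B|\le\mu^2s\exp\big(C\log^{2/3}s\big).
\]
Let $T$ be any scene on which $(\alpha_0,\beta_0)$ has $\mu_1(T)\le\mu$. With probability at least $1-4s^{-2}$, the new pencil has $\mu_1(T)\le2\mu$, and each of its receivers is within distance $1/\Delta$ of $S_0$.
\end{theorem}

Take for both factors the uniform measure on a centered square of $\Z^2$ with side $C/\Delta$. This pencil has $\mu_1^*\le C$ by \cite[Proposition~4.3]{LLY}. Theorem~\ref{thm:plane} then gives $s^{1+o(1)}$ receivers in a disk of radius $O(1/\Delta)$, and their number does not depend on $\Delta$.

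\begin{theorem}[Arbitrary dimension]\label{thm:dim}
Let $0<\epsilon\le1$ and $d\ge1$. There is a random pencil with $|A+B|\le C_\epsilon s^{1+\epsilon}$ such that, for each scene $T$, with probability at least $1-4s^{-2}$,
\[
\mu_1(T)\le4\qquad\text{and}\qquad \max_{q\in A+B}\|q\|_\infty\le C_\epsilon\log(sd)/\Delta .
\]
\end{theorem}

Conditioning controls the estimator in the expected way.

\begin{proposition}[Localization stability]\label{prop:loc}
Suppose that $|T|=s$, $\mu_1(T)\le\mu$ and $\eta:=\mu\varepsilon/\min_j|c_j|\le c\,(\Delta/(sd))^2$. With probability at least $3/4$, the output of Algorithm~\ref{alg:pencil} can be labeled so that $\max_j\|\widehat t_j-t_j\|_\infty\le C\eta$.
\end{proposition}

\begin{corollary}\label{cor:HK}
Let $0<\epsilon\le1$, let $T$ be a fixed scene of $s$ points, and let $\varepsilon\le c\,(\Delta/(sd))^2\min_j|c_j|$. From $C_\epsilon ds^{1+\epsilon}$ nonadaptive measurements with cutoff $C_\epsilon\log(sd)/\Delta$, every coordinate of every scatterer is recovered with error at most $C\varepsilon/\min_j|c_j|$, with probability at least $2/3$. The computation consists of $O(d)$ standard linear-algebra operations on matrices of size at most $C_\epsilon s^{1+\epsilon}$.
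\end{corollary}

\subsection{Barriers for all scenes}

No such pencil can serve every scene. The first bound needs no assumption on the resolution.

\begin{theorem}[Conditioning against balance]\label{thm:barrier}
For every pencil with $|S|<N$ there is a scene $T$ with
\begin{equation}\label{eq:barrier}
\mu(\alpha,T)\,\frac{|A+B|}{|B|}\ge(s-1)\Big(1-\frac{|S|}N\Big)^2 .
\end{equation}
Consequently every pencil satisfies $|S|\ge\min\{N/2,\ s(s-1)/(4\mu_1^*)\}$.
\end{theorem}

Unstructured random pencils come close to this bound.

\begin{proposition}\label{prop:upper}
There is a pencil with $\mu_1^*\le2$ and $|S|\le Cs^2d^2\log^4s\,\log^2(sd/\Delta)$.
\end{proposition}

Together with the filled square, this settles the planar problem up to logarithms.

\begin{corollary}\label{cor:law}
Let $d=2$ and $\mu\ge C$. The least aperture size $M_\mu$ of a pencil with $\mu_1^*\le\mu$ satisfies
\[
c\min\{\Delta^{-2},\,s^2/\mu\}\le M_\mu\le C\min\{\Delta^{-2},\,s^2\log^4s\,\log^2(s/\Delta)\}.
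\]
\end{corollary}

Theorem~\ref{thm:barrier} leaves room for a nearly linear pencil with $\mu_1^*$ polynomial in $s$. The next result excludes this when the number of resolution cells is large enough. Put
\[
\calL(s)=\exp\big(C_0\sqrt{\log s\,\log\log s}\,\big)=s^{o(1)},
\]
where $C_0$ is a sufficiently large absolute constant.

\begin{theorem}[Size against precision]\label{thm:precision}
Suppose that $d\log(1/(s\Delta))\ge\calL(s)$. Then every pencil satisfies
\begin{equation}\label{eq:precision}
|A+B|\,\log(4s\mu_1^*)\ge s^2/\calL(s).
\end{equation}
Moreover, if $|A|,|B|\ge s$, there are a scene and amplitudes with $\sum_j|c_j|^2=1$ for which
\begin{equation}\label{eq:invisible}
\max_{q\in S}|F(q)|^2\le4s\exp\Big(-\frac{s^3}{\calL(s)\,|S|^2}\Big).
\end{equation}
\end{theorem}

The hypothesis holds, for example, if $\Delta\le1/(3s)$ and $d\ge\calL(s)$. In the plane it asks for a resolution far finer than any physical one. It nevertheless rules out general bounds. For no fixed $d$ and $\eta>0$ is there a family of pencils with
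\[
|S|\le s^{2-\eta}\operatorname{polylog}(s/\Delta)
\qquad\text{and}\qquad
\log\mu_1^*\le\operatorname{polylog}(s/\Delta)
\]
for all $s$ and $\Delta$, as one sees by taking $\Delta=e^{-\calL(s)}/s$. Estimate \eqref{eq:invisible} applies to every decoder: below $s^{3/2-\eta}$ points, some scene is almost invisible on the whole aperture.

\subsection{Additive structure and pencil design}

Theorem~\ref{thm:precision} comes from a statement about sumsets alone. It loses only a factor $M^{o(1)}$ against the doubling ratio, so it remains informative when $|A+B|$ is almost as large as $|A||B|$.

\begin{theorem}[Covering]\label{thm:cover}
Let $A,B$ be finite nonempty subsets of an abelian group, and let $M\ge\max\{16,|A+B|\}$. There are an integer $k\le\exp(C\sqrt{\log M\log\log M})$ and sets $\Xi,\Lambda$ with
\[
A\subset\Xi+\Sigma_k(\Lambda),\qquad|\Lambda|\le k,\qquad|\Xi|\le k\,\frac{|A+B|}{|B|}.
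\]
\end{theorem}

\begin{example}
\emph{(i) Separated windows.} The four-window pencils of \cite{LLY} have $c_{A,B}=O(1)$, however far apart the windows are. If their total size is at most $N/2$, then \eqref{eq:barrier} gives $\mu_1^*\ge cs$. More generally, every grid pencil with $|S|\le N/2$ has a scene on which $\mu_1c_{A,B}s\ge s(s-1)/4$. The sufficient sample size of \cite[Theorem~4.4]{LLY} is then at least quadratic in $s$.

\emph{(ii) The two ends of \eqref{eq:precision}.} Let $d=1$ and $\Delta=e^{-\calL(s)}/s$. Prony's pencil $A=B=\{0,\dots,s-1\}$ has $2s-1$ receivers, and Lagrange interpolation gives $\mu_1^*\le s^2(\pi/\Delta)^{2s}$. The pencil of Proposition~\ref{prop:upper} has $s^{2+o(1)}$ receivers and $\mu_1^*\le2$. For both, the left side of \eqref{eq:precision} is $s^{2+o(1)}$.
\end{example}

\section{Concluding remarks}\label{sec:end}

In the plane, a well-conditioned pencil needs $s^{1+o(1)}$ receivers for one scene and about $\min\{\Delta^{-2},s^2\}$ for all scenes. A uniform guarantee with nearly linear sampling and bounded conditioning must therefore use more than a fully observed pencil, for instance a completion step.

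The constructions are asymptotic. Their constants are large, and no numerical experiments are reported. Three questions remain open. We do not know whether the factor $\exp(C\log^{2/3}s)$ can be made polylogarithmic, or whether \eqref{eq:precision} is sharp between its two ends. We also do not know whether subquadratic pencils with polynomial $\mu_1^*$ exist when $N$ is only a large power of $s$.

\section*{Declaration on the use of artificial intelligence}
This paper, including its proofs, was written by an AI system.

\appendix
\section{Proofs}

\subsection{Technical lemmas}

The lemmas below are proved in Section~\ref{sec:lemmas}. In the first two, the notation is that of Algorithm~\ref{alg:thin}, and
\[
\Theta=2^{\ell^2+11}s^{13/\ell}.
\]

\begin{lemma}\label{lem:gap-gram}
Let the scene $T$ be a union of $\chi$ sets, each $\rho$-separated. Then $\|\mat G_\nu(T)\|\le\chi\Theta$ with probability at least $1-s^{-2}$.
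\end{lemma}

\begin{lemma}\label{lem:thin}
Suppose in addition that $\mu(\alpha_0,T),\mu(\beta_0,T)\le\mu$ and $m=\lceil24\mu\chi\Theta\log s\rceil$. Then the output has $\mu_1(T)\le2\mu$ with probability at least $1-3s^{-2}$. For every outcome,
\[
|A+B|\le m^2(2L)^r\le2^{\ell+1}m^2s^{1+1/\ell}.
\]
\end{lemma}

\begin{lemma}[Forster's scaling \cite{Forster}]\label{lem:forster}
Let $n<N$, and suppose that any $n$ of the vectors $v_1,\dots,v_N\in\C^n$ are linearly independent. There are weights $w_u>0$ such that $w_uv_u^*\big(\sum_jw_jv_jv_j^*\big)^{-1}v_u=n/N$ for all $u$.
\end{lemma}

\begin{lemma}\label{lem:entropy}
Let $X,Y$ be independent, finitely valued random elements of an abelian group, each of entropy at most $h$. Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, and let $R\ge2$ be an integer. There is $n$ with $1\le n\le R^R$ and
\[
\Ent(X_1+\dots+X_n\mid X_1+Y_1,\dots,X_n+Y_n)\le3nh/R .
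\]
\end{lemma}

\begin{lemma}\label{lem:dark}
Let $\Xi,\Lambda\subset\R^d$ be finite, with $\Xi$ nonempty, and let $k\ge1$ be an integer. Suppose that $s\Delta\le1$ and $d\log(1/(s\Delta))\ge|\Lambda|\log(4k|\Xi|)$. Then there are a scene and amplitudes with $\sum_j|c_j|^2=1$ such that $|F|^2\le4s\,e^{-s/|\Xi|}$ on $\Xi+\Sigma_k(\Lambda)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:plane}}

Choose
\[
\ell=\lceil\log^{1/3}s\rceil,\qquad \rho=8\ell rL\sqrt{2\log(rs^2)}\,\Delta,\qquad\chi=\lceil(1+2\rho/\Delta)^2\rceil,
\]
and take $m$ as in Lemma~\ref{lem:thin}. By comparison of areas, each point of $T$ has fewer than $\chi$ other points within distance $\rho$. Greedy coloring splits $T$ into $\chi$ sets that are $\rho$-separated. The numbers $\chi$, $\Theta$, $2^\ell$, $s^{1/\ell}$ and $\log s$ are all at most $\exp(C\log^{2/3}s)$. Lemma~\ref{lem:thin} therefore gives the bounds on $|A+B|$ and $\mu_1(T)$.

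A planar Gaussian satisfies $\PP(|g_i|>\sigma x)=e^{-x^2/2}$. Hence $\max_i|g_i|\le\sigma\sqrt{2\log(rs^2)}$ with probability at least $1-s^{-2}$. On this event every point of $P+P$ has length at most $2rL\max_i|g_i|\le1/\Delta$. Since $A+B\subset S_0+P+P$, the proof is complete.\qed

\subsection{Proof of Theorem~\ref{thm:dim}}

Take $\alpha_0=\beta_0=\mathcal N(0,\sigma_0^2\mat I)$ with $\sigma_0^2=2\log(2s)/\Delta^2$. The off-diagonal entries of $\mat G_{\alpha_0}(T)$ are at most $1/(2s)$, so $\mu(\alpha_0,T)\le2$. Apply Lemma~\ref{lem:thin} with $\rho=\Delta$, $\chi=1$, $\mu=2$ and $\ell=\lceil28/\epsilon\rceil$. It gives $\mu_1(T)\le4$ with probability at least $1-3s^{-2}$, and
\[
|A+B|\le m^2(2L)^r\le C_\epsilon s^{1+27/\ell}\log^2s\le C_\epsilon s^{1+\epsilon}.
\]
Each receiver has the form $x_i+y_j+\sum_kn_kg_k$ with $0\le n_k<2L$. Its coordinates are centered Gaussians of variance at most $2\sigma_0^2+4L^2r\sigma^2\le C_\epsilon\Delta^{-2}\log s$. A union bound over at most $C_\epsilon ds^2$ coordinates gives the cutoff, with failure probability at most $s^{-2}$.\qed

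\subsection{Proof of Proposition~\ref{prop:loc} and Corollary~\ref{cor:HK}}

Let $\mat Z_i=\operatorname{diag}(z_{j,i})_j$ with $z_{j,i}=e^{-\ii t_j\cdot e_i}$. As in \eqref{eq:H}, $\widehat{\mat H}_i$ differs from $\mat V_A\mat Z_i\mat D\mat V_B^T$ by a matrix of Frobenius norm at most $\varepsilon$. In particular $\|(\mat I-\mat U\mat U^*)\mat H\|\le2\varepsilon$, while $\sigma_s(\mat H)\ge\min_j|c_j|/\mu$. So each unit vector in the range of $\mat V_A$ is within $2\eta\le1/2$ of the range of $\mat U$.

It follows that $\mat R=\mat U^*\mat V_A$ satisfies $\|\mat R^{-1}\|\le2\sqrt\mu$. The same bound holds for $\mat R'=\mat V_B^T\mat W$. Hence the matrices
\[
\mat K_i=\mat R^{-1}\mat U^*\widehat{\mat H}_i\mat W(\mat D\mat R')^{-1}
\]
satisfy $\|\mat K_i-\mat Z_i\|\le4\eta$. Since $\mat Z_0=\mat I$ and $\mat R^{-1}\mat M_i\mat R=\mat K_i\mat K_0^{-1}$,
\[
\|\mat R^{-1}\mat M_i\mat R-\mat Z_i\|\le16\eta .
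\]
The output is invariant under a common similarity, so we may assume $\|\mat M_i-\mat Z_i\|\le16\eta$.

The vectors $(z_{j,i})_{i=1}^d$ are $2\Delta/\pi$-separated, and $\PP(|\xi\cdot v|\le\gamma)\le\gamma^2/|v|^2$. With $\gamma=\Delta/(4s)$, the diagonal entries of $\sum_i\xi_i\mat Z_i$ are therefore $\gamma$-separated with probability at least $7/8$. Also $\|\xi\|_1\le8d$ with probability at least $7/8$. On both events, $\sum_i\xi_i\mat M_i$ is a perturbation of this diagonal matrix of norm at most $\kappa\gamma$, where $\kappa=128d\eta/\gamma\le1/4$.

By the Bauer--Fike theorem and continuity, exactly one eigenvalue lies within $\kappa\gamma$ of each diagonal entry. The eigenvalue equations show that the unit eigenvectors $v_j,w_j$ have norm at most $2\kappa$ outside coordinate $j$. Thus $|w_j^*v_j|\ge1-8\kappa^2\ge1/2$ and $|w_j^*(\mat Z_i-z_{j,i}\mat I)v_j|\le8\kappa^2$. We obtain
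\[
\Big|\frac{w_j^*\mat M_iv_j}{w_j^*v_j}-z_{j,i}\Big|\le16\kappa^2+32\eta\le C\eta,
\]
where the last step uses the hypothesis on $\eta$. Taking arguments proves the proposition. The corollary follows by applying it to the pencil of Theorem~\ref{thm:dim}, since $3/4-4s^{-2}\ge2/3$.\qed

\subsection{Proof of Theorem~\ref{thm:barrier}}

We show that any $N$-tuple $\Gamma$ of distinct points has a subset $T$ of at most $s$ points that satisfies \eqref{eq:barrier}. The theorem is the case of a $\Delta$-separated tuple in $\calF$.

The claim is an upper bound for the minimum of finitely many continuous functions $\lambda_{\min}(\mat G_\alpha(T))$ of $\Gamma$. It therefore suffices to prove it for a dense set of tuples. Distinct exponentials are linearly independent, so each maximal minor of $[e^{-\ii q\cdot u}]_{q\in S,\,u\in\Gamma}$ is a nonzero analytic function of $\Gamma$. We may assume that none of these minors vanishes.

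Let $E_S$ and $E_B$ be the spans in $\C^\Gamma$ of the functions $u\mapsto e^{-\ii q\cdot u}$, for $q\in S$ and $q\in B$ respectively. Their dimensions are $|S|$ and $|B|$, because $S$ contains a translate of $B$. Give $\C^\Gamma$ the inner product $\sum_uw_uf(u)\overline{g(u)}$, with the weights of Lemma~\ref{lem:forster} for the columns of the matrix above.

For $u_0\in\Gamma$, let $k_S$ and $k_B$ be the reproducing kernels of the two spaces at $u_0$. By the choice of weights, $w_{u_0}k_S(u_0)=p:=|S|/N$. The numbers $w_{u_0}k_B(u_0)$ sum to $|B|$ as $u_0$ varies. Fix $u_0$ for which this number is at least $|B|/N$.

For $a\in A$, the function $u\mapsto e^{-\ii a\cdot u}k_B(u)$ belongs to $E_S$. Reproducing its value at $u_0$ gives
\[
e^{-\ii a\cdot u_0}=\sum_{u\in\Gamma}\gamma_ue^{-\ii a\cdot u},
\qquad
\gamma_u=\frac{w_uk_B(u)\overline{k_S(u)}}{k_B(u_0)} .
\]
The coefficients do not depend on $a$, and $\gamma_{u_0}=p$. The squared norm of a reproducing kernel is its value at $u_0$. By Cauchy--Schwarz,
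\[
\lambda:=\sum_{u\ne u_0}|\gamma_u|\le\Big(\frac{k_S(u_0)}{k_B(u_0)}\Big)^{1/2}\le\Big(\frac{|S|}{|B|}\Big)^{1/2}.
\]

Draw $s-1$ independent points $u\ne u_0$ with probabilities $|\gamma_u|/\lambda$, and average the functions $a\mapsto\lambda(\gamma_u/|\gamma_u|)e^{-\ii a\cdot u}$. At each $a\in A$ the average has mean $(1-p)e^{-\ii a\cdot u_0}$ and variance at most $\lambda^2/(s-1)$. For some draw, subtracting the average from its mean gives a sum $F$ of at most $s$ exponentials with
\[
\int|F|^2\,d\alpha\le\frac{\lambda^2}{s-1}.
\]
The amplitude of $F$ at $u_0$ is $1-p$, so \eqref{eq:barrier} follows.

Finally, if $\mu_1^*<\infty$, then $|B|\ge s$, because a scene of $s$ points exists. For $|S|\le N/2$, inequality \eqref{eq:barrier} now gives $\mu_1^*|S|\ge s(s-1)/4$.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}

We use the following form of \cite[Theorem~1.1]{BDJR}. Let $Z_1,\dots,Z_m$ be independent copies of a random vector $Z\in\C^n$ with $\|Z\|_\infty\le1$. Let $\mathcal C$ be a set of vectors $f$ with $\|f\|_1\le\sqrt s$ and $\E|\langle f,Z\rangle|^2\le2$. If $m\ge Cs\log(en)\log^2s$, then with probability at least $0.9$,
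\[
\sup_{f\in\mathcal C}\Big|\frac1m\sum_i|\langle f,Z_i\rangle|^2-\E|\langle f,Z\rangle|^2\Big|\le0.1 .
\]

Let $a_1,\dots,a_m$ be independent with law $\mathcal N(0,\sigma_1^2\mat I)$, where $\sigma_1=C\sqrt{\log s}/\Delta$. For this law, the Gram matrix of any $\Delta/2$-separated set of at most $s$ points is within $0.1$ of $\mat I$. Let $\Gamma$ be an $h$-net of $\calF$ with $h=c/(\sigma_1\sqrt{sd})\le\Delta/4$ and $\log|\Gamma|\le Cd\log(sd/\Delta)$.

Apply the cited result to $Z_i=(e^{\ii a_i\cdot u})_{u\in\Gamma}$, with $m=\lceil Csd\log^2s\log(sd/\Delta)\rceil$. For $\mathcal C$ take the unit vectors supported on $\Delta/2$-separated sets of at most $s$ points. With positive probability, the corresponding exponential sums all have empirical mean square at least $0.8$, and also $m^{-1}\sum_i|a_i|^2\le10d\sigma_1^2$.

Moving a scene with unit amplitude vector onto the net changes the empirical norm of $F$ by at most $\sqrt s\,h\sqrt{10d}\,\sigma_1\le0.1$. As $(\sqrt{0.8}-0.1)^2>1/2$, the pencil $\alpha=\beta=m^{-1}\sum_i\delta_{a_i}$ has $\mu_1^*\le2$. Its aperture has at most $m^2$ points.\qed

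\subsection{Proof of Theorem~\ref{thm:cover}}

Put
\[
K=\frac{|A+B|}{|B|},\qquad h=\log M,\qquad R=\max\big\{2,\lceil\sqrt{h/\log h}\,\rceil\big\},\qquad Q=\lceil M^{24/R}\rceil .
\]
We claim that, for every nonempty $A'\subset A$, at least half of $A'$ is covered by at most $8KQ$ translates of $\Sigma_{4R^R}(\Lambda')$, for some $\Lambda'$ with $|\Lambda'|\le R^RQ$. Applying the claim repeatedly to the uncovered part exhausts $A$ in at most $1+\log_2M$ rounds. We then take the union of the sets $\Lambda'$. This proves the theorem, since $R^R$, $Q$ and $\log M$ are at most $\exp(C\sqrt{h\log h})$.

\emph{Step 1: sampled fibers grow slowly.} Let $X$ and $Y$ be independent and uniform on $A'$ and $B$. Given $X+Y$, the variable $X$ is uniform on the fiber
\[
\Phi=A'\cap(X+Y-B).
\]
Take $n$ from Lemma~\ref{lem:entropy}, and let $\Phi_1,\dots,\Phi_n$ be independent copies of $\Phi$. The lemma says that the convolution of the uniform measures on these fibers has expected entropy at most $3nh/R$.

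Let $\nu_i$ be the empirical measure of $Q$ independent uniform points of $\Phi_i$. Given the fibers, the mean of $\nu_1*\dots*\nu_n$ is the convolution just described. By concavity of entropy,
\[
\E\,\Ent(\nu_1*\dots*\nu_n)\le3nh/R .
\]
Adding the factors one at a time, some step $j+1\le n$ increases the expected entropy by at most $3h/R$. Hence there is a fixed realization $W$ of $\nu_1*\dots*\nu_j$, with $W=\delta_0$ if $j=0$, such that
\begin{equation}\label{eq:increment}
\E\,\Ent(W*\nu_{j+1})-\Ent(W)\le3h/R .
\end{equation}
Let $\Lambda'$ consist of the at most $jQ$ sample points used to build $W$, and put $V=\supp W-\supp W$. Then $V-V\subset\Sigma_{4R^R}(\Lambda')$.

\emph{Step 2: points of a new fiber have neighbors.} Let $x_1,\dots,x_Q$ be the samples that define $\nu_{j+1}$, and write $\Phi$ for their fiber. Call an index $i$ \emph{isolated} if $x_i-x_{i'}\notin V$ for all $i'\ne i$.

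Fix the samples. Let $J$ be a uniform index and let $w$ be independent of it, with law $W$. Then
\[
\Ent(W*\nu_{j+1})-\Ent(W)=\log Q-\Ent(J\mid x_J+w).
\]
A value of $x_J+w$ that comes from an isolated index cannot come from any other index. So the right side is at least $\log Q$ times the fraction of isolated indices. By \eqref{eq:increment} and the choice of $Q$, the index $1$ is isolated with probability at most $1/8$.

Given $\Phi$ and $x_1$ with $|\Phi\cap(x_1+V)|\le|\Phi|/(2Q)$, the index $1$ is isolated with probability at least $1/2$, by a union bound. Therefore
\begin{equation}\label{eq:neighbors}
\PP\big(|\Phi\cap(x_1+V)|\le|\Phi|/(2Q)\big)\le1/4 .
\end{equation}

\emph{Step 3: covering.} Each value of $X+Y$ has probability equal to the size of its fiber divided by $|A'||B|$. There are at most $K|B|$ values, so $\PP(|\Phi|\le|A'|/(4K))\le1/4$. The point $x_1$ is uniform on $A'$. Combining this with \eqref{eq:neighbors}, at least half of the points $x\in A'$ satisfy
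\[
|A'\cap(x+V)|\ge\frac{|A'|}{8KQ}.
\]
Choose a maximal family of such points whose sets $x+V$ are pairwise disjoint. It has at most $8KQ$ members. By maximality, every such point lies in $x+V-V$ for some member $x$. This proves the claim.\qed

\subsection{Proof of Theorem~\ref{thm:precision}}

Both statements are trivial if $|S|>s^2$; for \eqref{eq:invisible}, take a single scatterer. So assume $|S|\le s^2$. For \eqref{eq:precision} we may also assume $\mu_1^*<\infty$, which gives $|A|,|B|\ge s$.

Apply Theorem~\ref{thm:cover} with $M=s^2$ to $(A,B)$ and to $(B,A)$. With a common $k\le\exp(C\sqrt{\log s\log\log s})$,
\[
A\subset\Xi+\Sigma_k(\Lambda),\qquad B\subset\Xi'+\Sigma_k(\Lambda'),
\]
where $|\Lambda|,|\Lambda'|\le k$ and $|\Xi|,|\Xi'|\le k|S|/s\le ks$. For $C_0$ large, $\calL(s)$ exceeds both $k^2$ and $2k\log(8k^3s^2)$. This verifies the hypothesis of Lemma~\ref{lem:dark} in the two applications below.

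Applied to the covering of $A$, the lemma gives a scene with $\mu(\alpha,T)\ge e^{s/|\Xi|}/(4s)$. Since $s/|\Xi|\ge s^2/(k|S|)$, this is \eqref{eq:precision}. Applied to
\[
S\subset(\Xi+\Xi')+\Sigma_{2k}(\Lambda\cup\Lambda'),\qquad|\Xi+\Xi'|\le k^2|S|^2/s^2,
\]
it gives \eqref{eq:invisible}.\qed

\subsection{Proofs of the technical lemmas}\label{sec:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:gap-gram}}

Map each $t\in T$ to $\phi_t=(g_i\cdot t)_{i\le r}$ in the torus $(\R/2\pi\Z)^r$. Cut the torus into $L^r$ cubes of side $2\pi/L$. We first bound the number of points in a cube, and then the Gram matrix.

Fix a point $t$ in one of the $\rho$-separated classes, and let $U$ be that class translated by $-t$. Say that $u\in U$ \emph{collides} if each $g_i\cdot u$ is within $2\pi/L$ of $2\pi\Z$. Call a tuple $(u_1,\dots,u_j)$ \emph{independent} if $|\sum_in_iu_i|\ge\rho/2$ for all nonzero $n\in\Z^j$ with $\|n\|_\infty<L/2$.

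The Fej\'er kernel $\psi(x)=|\frac2L\sum_{0\le n<L/2}e^{\ii nx}|^2$ is at least $4/\pi^2$ for $|x|\le2\pi/L$. Its Fourier coefficients lie in $[0,2/L]$ and vanish for $|n|\ge L/2$. Consider an independent $\ell$-tuple and one generator $g$. The probability that all the numbers $g\cdot u_i$ are within $2\pi/L$ of $2\pi\Z$ is at most
\[
\Big(\frac{\pi^2}4\Big)^\ell\,\E\prod_{i\le\ell}\psi(g\cdot u_i)
\le\Big(\frac5L\Big)^\ell\big(1+L^\ell e^{-\sigma^2\rho^2/8}\big)\le\Big(\frac{10}L\Big)^\ell .
\]
Here we used $\sigma^2\rho^2/8=2\ell^2$. The $r$ generators are independent and $L^r\ge s$. So the expected number of independent $\ell$-tuples of colliding points is at most $s^\ell(10/L)^{\ell r}\le10^{\ell r}$.

Given an independent tuple of length less than $\ell$, at most $L^\ell$ points of $U$ fail to extend it. Indeed, each coefficient vector with nonzero last entry excludes an open ball of radius at most $\rho/2$, and such a ball contains at most one point of $U$. Put $\tau=2\cdot10^rL^\ell s^{3/\ell}$. If at least $\tau$ points collide, they form at least $(\tau/2)^\ell$ independent $\ell$-tuples. By Markov's inequality this has probability at most $s^{-3}$. A union bound over $t\in T$ shows that, with probability at least $1-s^{-2}$, no cube contains more than $\chi\tau$ of the points $\phi_t$.

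Now let $f(\phi)=\sum_nf_ne^{-\ii n\cdot\phi}$, with $n\in\{0,\dots,L-1\}^r$ and $\sum_n|f_n|^2=1$. Put $\delta=2\pi/L$. On an interval of length $\delta$, any smooth function satisfies $\sup|g|\le\delta^{-1}\int|g|+\int|g'|$. We apply this in each variable, as in Gallagher's proof of the large sieve, and then use Cauchy--Schwarz. On each cube $I$,
\[
\sup_I|f|^2\le2^r\sum_{J\subset\{1,\dots,r\}}\delta^{2|J|-r}\int_I|\partial_Jf|^2 ,
\]
where $\partial_J$ differentiates once in each variable of $J$. Summing over cubes and using Parseval's identity,
\[
\sum_I\sup_I|f|^2\le\big(2(1+4\pi^2)L\big)^r\le(81L)^r .
\]
Therefore
\[
\|\mat G_\nu(T)\|=L^{-r}\sup_f\sum_{t\in T}|f(\phi_t)|^2\le81^r\chi\tau .
\]
Since $810^r\le2^{10r}\le2^{10}s^{10/\ell}$, the right side is at most $\chi\Theta$.\qed

\subsubsection{Proof of Lemma~\ref{lem:thin}}

Condition on generators for which the bound of Lemma~\ref{lem:gap-gram} holds. With $\mat D_x=\operatorname{diag}(e^{\ii x\cdot t})_{t\in T}$,
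\[
\mat G_\alpha=\frac1m\sum_{i=1}^m\mat D_{x_i}\mat G_\nu\mat D_{x_i}^* .
\]
The terms are independent and positive semidefinite, with norm at most $\chi\Theta$. Their common mean is
\[
\mat G_{\nu*\alpha_0}=\int\mat D_p\mat G_{\alpha_0}\mat D_p^*\,d\nu(p)\succeq\mu^{-1}\mat I .
\]
We use the matrix Chernoff bound \cite[Theorem~1.1]{Tropp}. It states that a sum of independent positive semidefinite matrices of order at most $s$ and norm at most $b$, whose mean is at least $\lambda\mat I$, is at least $\frac12\lambda\mat I$ with probability at least $1-se^{-\lambda/(8b)}$. Taking $\lambda=m/\mu$ and $b=\chi\Theta$, we get $\mu(\alpha,T)\le2\mu$ with failure probability at most $s^{-2}$. The same holds for $\beta$.

The aperture is a union of at most $m^2$ translates of $P+P$. Finally $|P+P|\le(2L)^r$, with $L^r\le sL$ and $2^r\le2s^{1/\ell}$.\qed

\subsubsection{Proof of Lemma~\ref{lem:forster}}

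By the Cauchy--Binet formula,
\[
\Psi(x):=\log\det\sum_ue^{x_u}v_uv_u^*=\log\sum_{|I|=n}|\det(v_u)_{u\in I}|^2\exp\Big(\sum_{u\in I}x_u\Big).
\]
On the hyperplane $\sum_ux_u=0$, the sum of the $n$ largest coordinates is positive for $x\ne0$ and is positively homogeneous. All the determinants are nonzero, so $\Psi$ tends to infinity on this hyperplane and attains a minimum there. At the minimum its partial derivatives are equal. With $w_u=e^{x_u}$, these derivatives are the quantities in the lemma, and they sum to $n$.\qed

\subsubsection{Proof of Lemma~\ref{lem:entropy}}

Let
\[
f(a,b)=\Ent(X_1+\dots+X_a+Y_1+\dots+Y_b),\qquad g(a,b)=f(a+1,b)-f(a,b).
\]
For independent $U,V,W$, the Kaimanovich--Vershik inequality \cite{KV} states that
\[
\Ent(U+V+W)-\Ent(U+V)\le\Ent(V+W)-\Ent(V).
\]
Hence $g$ is nonincreasing in both variables, and $0\le g\le h$. Among the $R$ pairs $(m,n)=(R^{j-1},R^j)$ with $1\le j\le R$, one therefore satisfies $g(m,m)-g(n,n)\le h/R$. For this pair,
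\[
f(n,0)\le f(n,m)\le2mh+n\,g(m,m),\qquad f(n,n)-f(0,n)\ge n\,g(n,n).
\]
Conditioning only on the total of the variables $X_i+Y_i$ can only increase the entropy in the lemma. That entropy is thus at most
\[
f(n,0)+f(0,n)-f(n,n)\le2mh+nh/R=3nh/R .\qed
\]

\subsubsection{Proof of Lemma~\ref{lem:dark}}

Cut the circle $\R/2\pi\Z$ into $J=4k|\Xi|$ equal arcs. The set $\Delta\Z^d\cap[0,1/s]^d$ has more than $(s\Delta)^{-d}\ge J^{|\Lambda|}$ points. Two of them have inner products with $v$ in the same arc, for every $v\in\Lambda$. Their difference $\theta$ satisfies $|\theta|\ge\Delta$ and $\|\theta\|_\infty\le1/s$, and each $\theta\cdot v$ is within $2\pi/J$ of $2\pi\Z$.

Modulo $2\pi$, the numbers $\theta\cdot q$ with $q\in\Xi+\Sigma_k(\Lambda)$ therefore lie in $|\Xi|$ closed arcs of length $\pi/|\Xi|$. They avoid some open arc with center $\phi_0$ and half-length $\gamma=\pi/(2|\Xi|)$.

Let $n=\lfloor(s-1)/2\rfloor$, let $\mathrm T_n$ be the Chebyshev polynomial, and define
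\[
f(\phi)=\mathrm T_n\Big(\frac{2\cos(\phi-\phi_0)+1-\cos\gamma}{1+\cos\gamma}\Big)=\sum_{|j|\le n}f_je^{-\ii j\phi}.
\]
Outside the empty arc, $|f|\le1$. At $\phi_0$, the argument of $\mathrm T_n$ is $1+2\tan^2(\gamma/2)\ge\cosh\gamma$, so $f(\phi_0)\ge e^{n\gamma}/2$. By Cauchy--Schwarz,
\[
\sum_j|f_j|^2\ge\frac{e^{2n\gamma}}{4s}\ge\frac{e^{s/|\Xi|}}{4s}.
\]
The function $q\mapsto f(\theta\cdot q)$ has the form \eqref{eq:F} for the scene $\{j\theta:|j|\le n\}\subset\calF$. Normalizing its amplitudes proves the lemma.\qed

\begin{thebibliography}{99}

\bibitem{ADMPT} N.~Alon, M.~Dietzfelbinger, P.~B. Miltersen, E.~Petrank, and G.~Tardos, Linear hash functions, \emph{J. ACM} 46 (1999).

\bibitem{AC} F.~Andersson and M.~Carlsson, ESPRIT for multidimensional general grids, \emph{SIAM J. Matrix Anal. Appl.} 39 (2018).

\bibitem{BDJR} S.~Brugiapaglia, S.~Dirksen, H.~C. Jung, and H.~Rauhut, Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs, \emph{Appl. Comput. Harmon. Anal.} 53 (2021).

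\bibitem{ChenChi} Y.~Chen and Y.~Chi, Robust spectral compressed sensing via structured matrix completion, \emph{IEEE Trans. Inform. Theory} 60 (2014).

\bibitem{Cohen} A.~Cohen, preprint on the structure of sets of moderate doubling in $\mathbb F_2^n$ (cited from memory and not used in the proofs).

\bibitem{CLS} E.~Croot, I.~{\L}aba, and O.~Sisask, Arithmetic progressions in sumsets and $L^p$-almost-periodicity, \emph{Combin. Probab. Comput.} 22 (2013).

\bibitem{Forster} J.~Forster, A linear lower bound on the unbounded error probabilistic communication complexity, \emph{J. Comput. System Sci.} 65 (2002).

\bibitem{GGMT} W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao, On a conjecture of Marton, \emph{Ann. of Math.} 201 (2025).

\bibitem{HuaSarkar} Y.~Hua and T.~K. Sarkar, Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise, \emph{IEEE Trans. Acoust. Speech Signal Process.} 38 (1990).

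\bibitem{HK} Q.~Huang and S.~M. Kakade, Super-resolution off the grid, \emph{Advances in Neural Information Processing Systems} 28 (2015).

\bibitem{HLL} W.~Huang, K.~Li, and P.~Liu, Generalized Hankel/Toeplitz matrix for array signal processing, arXiv:2609.03325, 2026.

\bibitem{JLS} Y.~Jin, D.~Liu, and Z.~Song, Super-resolution and robust sparse continuous Fourier transform in any constant dimension: nearly linear time and sample complexity, \emph{Proc. SODA}, 2023.

\bibitem{KV} V.~A. Kaimanovich and A.~M. Vershik, Random walks on discrete groups: boundary and entropy, \emph{Ann. Probab.} 11 (1983).

\bibitem{Knudsen} M.~B.~T. Knudsen, Linear hashing is awesome, \emph{Proc. FOCS}, 2016.

\bibitem{LLY} J.~Li, X.~Lu, and J.~You, Off-grid point-scatterer localization from sparse limited-aperture data via Hankel completion, arXiv:2609.08665, 2026.

\bibitem{Liao} W.~Liao, MUSIC for multidimensional spectral estimation: stability and super-resolution, \emph{IEEE Trans. Signal Process.} 63 (2015).

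\bibitem{Moitra} A.~Moitra, Super-resolution, extremal functions and the condition number of Vandermonde matrices, \emph{Proc. STOC}, 2015.

\bibitem{Pellikaan} R.~Pellikaan, On decoding by error location and dependent sets of error positions, \emph{Discrete Math.} 106/107 (1992).

\bibitem{PS} E.~Price and Z.~Song, A robust sparse Fourier transform in the continuous setting, \emph{Proc. FOCS}, 2015.

\bibitem{Schoen} T.~Schoen, Near optimal bounds in Freiman's theorem, \emph{Duke Math. J.} 158 (2011).

\bibitem{Tropp} J.~A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012).

\end{thebibliography}

\end{document}
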